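# PREDICTING THE CLUSTER IS PSPACE-HARD: HIGH-DIMENSIONAL CAUSAL ATTENTION WITH NEAR-IDENTITY WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering theorems for causal attention identify the possible limits of a token, but not which limit it takes. We prove that the second question is PSPACE-hard in the worst case, inside a regime where two-pole clustering is known. The network repeats one head with scores $\beta\langle x_i,x_j\rangle$ and value matrix $I+\epsilon\,\mathbf e\mathbf e^\top$, and has no MLP or positional encoding. The dimension and the number of tokens are proportional to $\beta$, which grows with the instance, and the gap $\epsilon$ is exponentially small in $\beta$. The same open sets of inputs are hard for spherical attention, for continuous-depth Attention Residuals with comparable history rates, and for discrete Full Attention Residuals with arbitrary bounded depth queries. When $\epsilon=0$, it is PSPACE-hard to decide which token the last token meets first. Both results follow from a simulation theorem. A prompt of $O(\beta)$ tokens can make its last token approximately solve a prescribed polynomial ODE of fixed degree, at an exponentially small spatial scale, for $2^{\beta^{\Omega(1)}}$ units of simulated time.

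## 1 INTRODUCTION

When one attention layer is applied repeatedly, its tokens behave as interacting particles and often form clusters (Geshkovski et al., 2023; 2025). Under a causal mask and with the identity value matrix, almost every input collapses to its first token (Karagodin et al., 2024). Anonymous (2026) studies a continuous-depth model of Attention Residuals (Kimi Team, 2026) whose value matrix has a simple leading eigenvector $\mathbf e$. Under explicit matrix conditions, for almost every input, each token converges to $\mathbf e$ or $-\mathbf e$.

In that regime, the list of signs is all that the limit retains of the input, since it also determines the limiting radii. The first token keeps the sign of its initial leading coordinate, and tokens that all start in one polar hemisphere stay there (Abella et al., 2025). Anonymous (2026) leaves open how to predict the later signs in general. Karagodin et al. (2024) ask the corresponding question for metastable clusters and give a partial answer on the circle.

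There are reasons to expect a simple rule. Tokens only attract one another, influence runs in one direction, and for isotropic scores and identity values each token climbs a potential made by its predecessors. We show that these dynamics can nevertheless carry out any polynomial-space computation before they cluster. The program is stored entirely in the prompt.

Throughout, the scores are $\beta\langle x_i,x_j\rangle$ with $\beta$ large, the dimension is at least $20\beta$, and the value matrix is exponentially close to the identity. Our results come in three stages.

- **One equation for three models (Section 3).** While attention between distinct tokens is weak, three models satisfy a common differential inequality. One of them is the discrete Full Attention Residual recurrence, with content-derived keys and bounded queries that may change at every layer.
- **Universal transients (Section 4, Theorem 4.1).** A prompt of $O(\beta)$ tokens makes its last token follow an approximate solution of a prescribed polynomial ODE. The ODE has fixed degree and up to $\beta^c$ variables, and is followed for about $2^{\beta^c}$ units of time.
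- **Hardness of prediction (Section 5, Theorem 5.1).** For a suitable exponentially small spectral gap, it is PSPACE-hard to find the pole of the last token. With the identity value matrix, it is PSPACE-hard to find the first token that it meets.

Thus, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time rule predicts the limiting cluster throughout the regime of Anonymous (2026).

## 2 BACKGROUND

**The attention head.** For unit vectors $X=(x_1,\dots,x_N)$ in $\mathbb R^d$, put

$$p_{ij}(X)=\frac{e^{\beta\langle x_i,x_j\rangle}}{\sum_{l\le i}e^{\beta\langle x_i,x_l\rangle}},\qquad F_i(X)=\sum_{j\le i}p_{ij}(X)Vx_j,\qquad V=I+\epsilon\,\mathbf e\mathbf e^\top,$$

where $\mathbf e$ is the first coordinate vector. Identity query and key matrices, RMS normalization and the usual factor $d^{-1/2}$ correspond to $\beta=\sqrt d$. A *prompt* is a list of embeddings $u_1,\dots,u_N$. The distance between two prompts is the largest distance between corresponding tokens.

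**Three depth models.** Write $P_x=I-xx^\top$. Spherical causal attention (Karagodin et al., 2024) is

$$\dot x_i=P_{x_i}F_i(X),\qquad x_i(0)=u_i/\|u_i\|.\tag{S}$$

The continuous-depth Attention Residual model of Anonymous (2026) is

$$\dot z_i=\gamma_i(t)\big(F_i(X)-z_i\big),\qquad z_i(0)=u_i,\qquad x_i=z_i/\|z_i\|.\tag{C}$$

The discrete architecture (Kimi Team, 2026) stores $v_i^0=u_i$ and $v_i^{n+1}=F_i(X^n)$, and reads

$$z_i^n=\frac{\sum_{l\le n}e^{\langle w_n,\,v_i^l/\|v_i^l\|\rangle}\,v_i^l}{\sum_{l\le n}e^{\langle w_n,\,v_i^l/\|v_i^l\|\rangle}},\qquad x_i^n=z_i^n/\|z_i^n\|.\tag{D}$$

The scale of the normalized keys is absorbed into the depth queries $w_n$. For $w_n=0$, model (D) has the same directions as an ordinary pre-normalized residual network.

**Assumption 1.** *A constant $\kappa\ge1$ is fixed.*

*(a) $\beta$ is an integer, $d\ge20\beta$, $N\le35\beta$, and $0\le\epsilon\le e^{-0.7\beta}$.*

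*(b) In (C), the rates are continuous and positive, $\int_0^\infty\gamma_1=\infty$, and $\kappa^{-1}\le\gamma_i/\gamma_1\le\kappa$.*

*(c) In (D), $\|w_n\|\le\kappa$ for every $n$.*

This assumption is in force throughout. Implied constants, and constants written $C$, may depend on $\kappa$ and on the degree of the polynomials involved. We take $\beta$ sufficiently large in terms of these.

**Approximate solutions.** A *$\delta$-solution of a vector field $\Phi$ from $y_0$* is a locally Lipschitz curve with $\|y(0)-y_0\|\le\delta$ and $\|\dot y-\Phi(y)\|\le\delta$ almost everywhere.

## 3 A COMMON EQUATION FOR THE THREE MODELS

### 3.1 Weakly interacting tokens

From now on, time in (C) means $\int\gamma_1$. In (D), layer $n$ has time $t_n=\sum_{l<n}(l+2)^{-1}=\log(n+1)+O(1)$.

**Definition 3.1.** For locally Lipschitz curves $x_i(t)$ on the sphere, let

$$\Pi_i(t)=\max_{j\le i}\ \max_{s\le t}\ \big(1-p_{jj}(X(s))\big).$$

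The curves form an *approximate trajectory* if there are measurable speeds $a_i(t)\in[(2\kappa)^{-1},2\kappa]$ such that

$$\Big\|\dot x_i-a_i\sum_{j<i}p_{ij}P_{x_i}x_j\Big\|\le e^{-0.69\beta}+\beta^2\Pi_i(t)^2\tag{1}$$

for almost every $t$ with $\Pi_i(t)\le\beta^{-2}$.

**Lemma 3.2.** *Suppose that $|\|u_i\|-1|\le e^{-\beta}$ for every $i$.*

*(a) The directions in (S) and (C) form approximate trajectories. For (D), there is an approximate trajectory with the same initial directions such that $\|x_i^n-x_i(t_n)\|\le C(\Pi_i(t_n)+e^{-0.7\beta})^2$ whenever $\Pi_i(t_n)\le\beta^{-2}$.*

*(b) In each model, token $i$ at time $t$ points along a weighted average of its initial vector and its past outputs $F_i$. For $\ell\le t$, the initial vector and the outputs produced before time $t-\ell$ have total weight at most $Ce^{-\ell/C}$.*

The proof is in Appendix C.1. The stored outputs of a slow token are nearly equal, so a depth query affects their average only at second order.

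### 3.2 Capture by the poles

Fix $\theta=10^{-3}$. The next lemma turns a separation at finite time into a statement about the limit. It does not require weak attention within either group.

**Lemma 3.3.** *In the setting of Lemma 3.2, let $\epsilon\ge e^{-0.8\beta}$. Let $\mathcal C_+,\mathcal C_-$ be closed convex cones such that*

- *$\mathcal C_\pm$ contains the ball of radius $3\theta$ about $\pm\mathbf e$;*
- *every unit vector $x\in\mathcal C_\pm$ has $\pm\langle x,\mathbf e\rangle\ge0.3$;*
- *unit vectors from different cones have inner product at most $0.1$.*

*In any of the three models, suppose that each token stays in one of the cones throughout a common time interval of length $\beta^2$. Then each token converges to the pole of its cone.*

The proof is in Appendix C.2.

## 4 UNIVERSAL TRANSIENTS OF ONE TOKEN

**Theorem 4.1** (Simulation by a prompt)**.** *Fix $k\ge1$, and put $c=1/(5k+20)$ and $M=2^{\lfloor\beta^c\rfloor}$. Let $\Phi$ be a polynomial vector field on $\mathbb R^D$, where $D\le\beta^c$, of degree at most $k$ and with coefficients bounded by $M$. Let $\|y_0\|\le M/2$. For large $\beta$, there are a prompt of fewer than $35\beta$ unit vectors, orthonormal vectors $f_1,\dots,f_D$, and a scale $\mu\ge e^{-0.01\beta}$ with the following property.*

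*Run (S), (C) or (D) under Assumption 1, from any input within $e^{-\beta}$ of this prompt. After an increasing change of time to $\tau$, the last direction $x$ satisfies*

$$\big\|\mu^{-1}(\langle x,f_l\rangle)_{l\le D}-y(\tau)\big\|\le M^{-2}$$

*for an $M^{-3}$-solution $y$ of $\Phi$ from $y_0$, until $\tau=M$ or $\|y\|=M$. For rational data, the prompt can be computed to accuracy $e^{-2\beta}$ in time polynomial in $\beta$ and the length of the data.*

For example, take a harmonic oscillator in (S) with $V=I$. On an open set of prompts, one coordinate of the last token changes sign $2^{N^{\Omega(1)}}$ times. By Karagodin et al. (2024), almost all of these prompts still collapse to a single point.

The proof has two parts. The first replaces $\Phi$ by a gradient field.

**Lemma 4.2.** *For the data of Theorem 4.1, there are a polynomial $U$ of degree at most $k+4$ in $2D+O(\log M)$ variables, a point $\xi_0$ in the unit ball, and numbers $\delta,\mu_0>0$, as follows. The coefficients of $U$, $1/\delta$ and $1/\mu_0$ are bounded by $\exp(O(\log^2M))$. For every $\delta$-solution $\xi$ of $\nabla U$ from $\xi_0$, there is an $M^{-3}$-solution $y$ of $\Phi$ from $y_0$ such that*

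$$\|\xi\|\le1,\qquad\|\mu_0^{-1}(\xi_1,\dots,\xi_D)-y\|\le M^{-3}$$

*until time $M$ or until $\|y\|=M$.*

The second part writes a potential into the prompt. Choose orthonormal vectors $o,g,h,f_1,f_2,\dots,n_1,\dots,n_J$ in the first $20\beta$ coordinates, with $\mathbf e=(o+f_1)/\sqrt2$. The prompt begins with two *posts*,

$$b_+=0.6g+0.8f_1,\qquad b_-=0.6g-0.8f_1.$$

They are followed by $2J$ *anchors*,

$$A_j^\pm=\Big(\frac12+\frac{\log m_j}{\beta}\Big)o+\frac{\alpha_j}{\sqrt{2\beta}}\pm s_jn_j.\tag{2}$$

Here $m_j\in[1/2,2]$, the vector $\alpha_j\in\operatorname{span}\{f_l\}$ has bounded coordinates, and $s_j>0$ makes the norm one. The last token, the *worker* $x_W$, starts near $o$.

The worker feels each anchor with strength about $e^{-\beta/2}$, while the anchors feel one another with strength about $e^{-3\beta/4}$ or less. They are therefore almost stationary on the worker's time scale. There are also so many offset directions $n_j$ that the worker is held stably between the anchors and does not fall onto one. The masses $m_j$ determine its motion in the directions $f_l$.

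**Lemma 4.3.** *Fix $k\ge4$ and put $\rho=e^{-\beta/(100k)}$. Let $U$ be a polynomial of degree at most $k$ in $D'\le\beta^{1/(4k)}$ variables, with coefficients bounded by $e^{\sqrt\beta}$, and let $\|\xi_0\|\le1$. There are a prompt of the above form, with $16\beta\le J\le17\beta$, and a time $t_*\in[e^{0.5\beta},e^{0.51\beta}]$, such that every approximate trajectory starting within $2e^{-\beta}$ of the prompt has these properties for $t\le e^{0.53\beta}$.*

*(a) The posts and anchors stay within $e^{-0.15\beta}$ of their prescribed positions.*

*(b) Put $\xi=\rho^{-1}\sqrt{\beta/2}\,(\langle x_W,f_l\rangle)_{l\le D'}$ and $\tau=t_*^{-1}\int_0^ta_W$. As long as $\|\xi\|\le2$, we have $\|x_W-o\|\le\rho$, and $\xi(\tau)$ is an $e^{-\sqrt\beta}$-solution of $\nabla U$ from $\xi_0$.*

The proofs of these three results are in Appendices C.3–C.5.

## 5 HARDNESS OF PREDICTING THE LIMITING CLUSTER

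**Theorem 5.1** (PSPACE-hardness)**.** *Fix $\kappa$ and a language $\mathcal L\in\mathrm{PSPACE}$. A polynomial-time algorithm maps each word to an integer $\beta$ and a rational prompt in $\mathbb R^{20\beta}$ with $N\le35\beta$ tokens. The following holds for (S), (C) and (D) under Assumption 1, from every input within $e^{-\beta}/2$ of this prompt. If $d>20\beta$, the prompt is padded with zeros.*

*(a) For $0\le\epsilon\le e^{-0.7\beta}$, the last direction eventually comes within $0.002$ of another. The first token that it approaches in this sense is token 1 if the word is in $\mathcal L$, and token 2 otherwise.*

*(b) For $e^{-0.8\beta}\le\epsilon\le e^{-0.7\beta}$, every direction converges. Token 2 tends to $-\mathbf e$, and the other tokens before the last tend to $\mathbf e$. The last token tends to $\mathbf e$ if the word is in $\mathcal L$, and to $-\mathbf e$ otherwise.*

The proof, in Appendix C.8, has three steps.

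- The worker runs an ODE that decides the word (Lemma 5.2).
- One more token is balanced between the posts. The worker's small displacement decides which way it falls (Lemma 5.3).
- The value matrix then carries the posts to opposite poles (Lemma 3.3).

Let $\varsigma=1$ if the word is in $\mathcal L$, and $\varsigma=-1$ otherwise. The first step is a version of the clocked simulation of Branicky (1995).

**Lemma 5.2.** *From the word, one can compute in polynomial time a rational polynomial field $\Phi$ on some $\mathbb R^D$ and a rational point $y_0$. The degree of $\Phi$ is bounded by an absolute constant, and its coefficients are $O(D)$. For $M\ge2^{CD}$, every $M^{-3}$-solution from $y_0$ has all coordinates in $[-2,2]$ up to time $M$, and satisfies $\varsigma y_1\ge0.4$ between times $M^{1/4}$ and $M$.*

Apply Theorem 4.1 to this field, with $\beta$ a sufficiently large polynomial in $D$. Put

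$$T_*=M^{1/2}t_*,\qquad c_*=1-\beta^{-1}\log T_*\in[0.48,0.5].$$

Append a *reader* token

$$r_0=\frac{c_*}{0.6}\,g+0.4\,o+\sqrt{0.84-(c_*/0.6)^2}\;h.\tag{3}$$

**Lemma 5.3.** *On every approximate trajectory starting within $2e^{-\beta}$ of this prompt, the reader $r$ reaches distance $\theta$ from $b_\varsigma$ at a time $t_{\rm hit}$ with $\tau(t_{\rm hit})\le M$. Up to that time, $\Pi_N\le e^{-\theta^2\beta/4}$, and $r$ has inner product at most $0.81$ with every predecessor other than that post.*

The two lemmas are proved in Appendices C.6 and C.7.

*Remark 5.4.* In part (b), model (C) satisfies the hypotheses of the two-pole theorem of Anonymous (2026, Theorem 5.1). In that paper's notation, $W=\beta\sqrt d\,I$ and $\eta=1-(1+\epsilon)\sqrt{2\log N/\beta}>0$, and every initial leading coordinate is nonzero. Our hard inputs fill balls, so discarding a null set does not remove them.

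## 6 CONCLUSION

A simple set of limits does not imply a simple map from inputs to limits. In high dimension, one causal head with identity or near-identity weights can execute a program written in its prompt and record the answer in the cluster of its last token. Comparable history rates and bounded depth queries do not change that answer.

**Limitation.** These are worst-case results for finely tuned prompts. The dimension and $\beta$ grow with the instance, and the statement about poles needs an exponentially small spectral gap. The computation takes time exponential in $\beta$, which in (D) means a doubly exponential number of layers. We make no claim about trained networks of practical depth.

**Future work.** The complexity of prediction remains open for fixed dimension, for a constant spectral gap, and for random prompts. Unmasked attention would need another construction, because the worker would move its anchors.

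# APPENDIX

## A ADDITIONAL BACKGROUND

**Gaussian cubature.** We use the following case of the averaging-set theorem of Seymour & Zaslavsky (1984). For fixed $k$ and every sufficiently large $p$, there are $p$ real numbers whose empirical moments through order $2k$ are those of a standard Gaussian. Fix such a $p$ that is a power of two. The moment equations have rational coefficients, so the numbers may be taken algebraic. They can then be approximated in polynomial time.

**Lemma A.1** (see Kuperberg, 2006)**.** *For fixed $k$, one can construct $O(D^{2k})$ points of $\mathbb R^D$, with bounded coordinates, whose empirical moments through order $2k$ are standard Gaussian.*

*Proof.* Let $q$ be the least power of two that is at least $\max(D,p)$. The values of a uniform polynomial of degree less than $2k$ over $\mathbb F_q$, at $D$ distinct arguments, are uniform and $2k$-wise independent. Map $\mathbb F_q$ evenly onto the $p$ numbers above. The resulting $q^{2k}$ points have the required moments, since a monomial of degree at most $2k$ involves at most $2k$ coordinates. □

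**Hermite polynomials.** These are defined by $e^{\langle\alpha,\zeta\rangle-\|\zeta\|^2/2}=\sum_\nu\mathrm{He}_\nu(\alpha)\zeta^\nu/\nu!$. Under the standard Gaussian law, $\mathbb E[\mathrm{He}_\nu\mathrm{He}_{\nu'}]=\nu!\,\mathbf 1_{\nu=\nu'}$.

## B RELATED WORK

**Clustering and its prediction.** The closest results are the collapse theorem of Karagodin et al. (2024) and the two-pole theorem of Anonymous (2026). Nguyen et al. (2026) study two-clustering under a block condition on the scores, and Yi (2026) finds stable clusters that the value spectrum does not predict. Geshkovski et al. (2024) show that separated clusters in unmasked attention persist for exponentially long times. We use a similar separation of time scales to keep the anchors still. We know of no earlier hardness result for cluster membership in a regime where clustering is guaranteed.

**Computation by transformers.** The simulations of Pérez et al. (2021) and Giannou et al. (2023) use designed weights, positional encodings and feed-forward layers. Liu et al. (2026) construct fixed transformers that simulate other transformers. Marcotte & Bruna (2026) interpolate with two frozen attention blocks, choosing their order, signs and durations for each task. Petrov et al. (2024) use a prefix as a kernel mixture that approximates a function, which is the closest precedent for (2). Our prefix must itself evolve under the same head, and only the prompt carries the program.

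**Computation by gradient systems.** Šíma & Orponen (2003) simulate polynomial-space computation with continuous symmetric Hopfield networks. We borrow their ideas of an internal clock and of decreasing scales that suppress feedback. Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent. Generating Lie brackets by fast oscillation, as in Appendix C.3, is a classical method (Kurzweil & Jarník, 1987). The worker's trap is a spherical version of the extra mode at the centre of a simplex of Gaussians (Carreira-Perpiñán & Williams, 2003; Edelsbrunner et al., 2013).

## C PROOFS OF THEOREMS AND LEMMAS

### C.1 Proof of Lemma 3.2

Sources with $\langle x_i,x_j\rangle\le3/4$ have total weight at most $Ne^{-\beta/4}$. Hence $1/2\le\langle x_i,F_i\rangle\le\|F_i\|\le2$ for every configuration. Moreover, $P_{x_i}F_i$ differs from $\sum_{j<i}p_{ij}P_{x_i}x_j$ by at most $\epsilon$.

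**Model (S).** Part (a) holds with $a_i=1$. For (b), put $R=\exp\int_0^t\langle x_i,F_i\rangle$, so that $Rx_i=x_i(0)+\int_0^tRF_i$. The total weight $1+\int_0^tR$ lies in $[R/2,2R]$, and $R(t-\ell)\le e^{-\ell/2}R(t)$.

**Model (C).** In the new time, the rates are $\tilde\gamma_i=\gamma_i/\gamma_1$. The radius relaxes toward $\langle x_i,F_i\rangle$, so it stays in $[1/2,2]$. Part (a) holds with $a_i=\tilde\gamma_i/\|z_i\|$. Variation of constants gives (b), with old weight at most $e^{-\ell/\kappa}$.

**Model (D).** Each depth weight is at most $e^{2\kappa}/(n+1)$. There are $O((n+1)e^{-\ell})$ old sources, which proves (b).

For (a), fix $i$ and omit it from the notation. Let $\bar z^n$ be the unweighted mean of $v^0,\dots,v^n$, and let $\sigma_n^2$ be their mean squared distance from $\bar z^n$. Interpolate $\bar z^n$ linearly at the times $t_n$, and let $x_i(t)$ be its direction. After the first grid time with $\Pi_i>\beta^{-2}$, keep this curve constant. Put $h_n=4\Pi_i(t_n)+e^{-0.7\beta}$, which is nondecreasing in both $i$ and $n$.

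We show by induction on $n$, for all tokens with $\Pi_i(t_n)\le\beta^{-2}$, that

$$\sigma_n\le4h_n,\qquad|\|v^l\|-1|\le h_n\quad(l\le n).$$

This holds at $n=0$. Assume it at $n$. Since $\|\bar z^n\|^2$ is the mean of $\|v^l\|^2$ minus $\sigma_n^2$, we have $|\|\bar z^n\|-1|\le2h_n$.

The difference $z^n-\bar z^n$ is the empirical covariance of $v$ with $e^{\langle w_n,v/\|v\|\rangle}$, divided by the mean of the latter function. That function is bounded below and $C$-Lipschitz on $\{\|v\|\ge1/2\}$. Thus $\|z^n-\bar z^n\|\le C\sigma_n^2$, and $\|x_i^n-x_i(t_n)\|=O(h_n^2)$. The same bound holds for every predecessor.

The attention weights of token $i$ at $X^n$ and at $X(t_n)$ therefore have ratio $1+o(1)$. It follows that

$$\|v^{n+1}-x_i^n\|\le2(1-p_{ii}(X^n))+\epsilon\le h_n,\qquad\|v^{n+1}-\bar z^n\|\le4h_n.$$

The inequality $(n+2)\sigma_{n+1}^2\le(n+1)\sigma_n^2+\|v^{n+1}-\bar z^n\|^2$ completes the induction.

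On $(t_n,t_{n+1})$, the interpolant has derivative $v^{n+1}-\bar z^n=O(h_n)$ and is within $O(h_n)$ of $x_i(t_n)$. Hence

$$\dot x_i=P_{x_i(t_n)}v^{n+1}+O(h_n^2)=P_{x_i^n}F_i(X^n)+O(h_n^2).$$

Replacing $X^n$ by $X(t)$ changes $\sum_{j<i}p_{ij}P_{x_i}x_j$ by $O(\beta h_n^2)$. The total error is $\epsilon+O(\beta h_n^2)$, which gives (1). □

### C.2 Proof of Lemma 3.3

Write $q_j=\langle x_j,\mathbf e\rangle$, and suppose that all tokens are in their cones. A token in $\mathcal C_\pm$ gives weight at most $Ne^{-0.9\beta}$ to the other cone. With primed sums running over its own cone,

$$F_i={\sum}'p_{ij}x_j\ \pm\ \epsilon\Big({\sum}'p_{ij}|q_j|\Big)\mathbf e+O(Ne^{-0.9\beta}).$$

The sum in parentheses is at least $0.29$. Therefore the ball of radius $\epsilon\theta/2$ about $F_i$ lies in the cone. The same is true of any average of such outputs.

At or after the end of the given interval, sources from before the interval change the average by $O(e^{-\beta^2/C})=o(\epsilon)$, by Lemma 3.2(b). So the current direction is interior to its cone. Continuity in (S) and (C), and induction in (D), show that no token ever leaves.

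Let $\perp$ denote projection onto $\mathbf e^\perp$. Put $\varrho=\max_j\|x_j^\perp\|/|q_j|\le4$ and $S_i=\sum_jp_{ij}|q_j|\ge0.3$. Then

$$\|F_i^\perp\|\le\varrho S_i,\qquad\pm\langle F_i,\mathbf e\rangle\ge(1+\epsilon)(S_i-2Ne^{-0.9\beta})\ge(1+\epsilon/2)S_i.$$

Average these inequalities over the history. The weight of any fixed initial period tends to zero, so $\limsup\varrho\le(1+\epsilon/2)^{-1}\limsup\varrho$. Hence $\varrho\to0$. □

### C.3 Proof of Lemma 4.2

**Step 1: an oscillating gradient.** Let $Y=(y,v)\in\mathbb R^{2D}$, started at $(y_0,0)$, and work in $\|Y\|\le3M$. Primes denote Jacobians. Choose $\Lambda=M^{O(1)}$ with $\Lambda\ge1+\|\Phi'\|$ on this region. Define

$$G_1=\nabla\langle y,v\rangle,\qquad G_2=-\nabla\langle v,\Phi(y)\rangle,\qquad G_0=-\tfrac12\nabla\big(\langle G_1,G_2\rangle+\Lambda\|v\|^2\big).$$

Both $G_1'$ and $G_2'$ are symmetric, so $\nabla\langle G_1,G_2\rangle=G_1'G_2+G_2'G_1$. Since $G_1'$ exchanges the two blocks,

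$$\bar G:=G_0+\tfrac12(G_2'G_1-G_1'G_2)=\big(\Phi(y),\ \Phi'(y)^\top v-\Lambda v\big).$$

Suppose that

$$\dot Y=\sqrt\omega\,(\cos\omega t\;G_1+\sin\omega t\;G_2)+G_0+O(M^C\omega^{-1/2}),\tag{4}$$

with an initial error of the same order as the last term. Here $C$ does not depend on $\omega$. With all fields evaluated at $Y$, put

$$\widetilde Y=Y-\frac{\sin\omega t\;G_1-\cos\omega t\;G_2}{\sqrt\omega}-\frac{\sin2\omega t\,(G_2'G_1+G_1'G_2)-\cos2\omega t\,(G_2'G_2-G_1'G_1)}{4\omega}.$$

On differentiating, the first correction cancels the terms of order $\sqrt\omega$. It contributes

$$\cos^2\omega t\;G_2'G_1-\sin^2\omega t\;G_1'G_2+\sin\omega t\cos\omega t\,(G_2'G_2-G_1'G_1)$$

at order one. The second correction cancels the oscillating part of this expression. After enlarging $C$, both $\widetilde Y-Y$ and $\dot{\widetilde Y}-\bar G(\widetilde Y)$ are $O(M^C\omega^{-1/2})$.

Take $\omega$ to be a large fixed even power of $M$. The first block of $\widetilde Y$ is then an $M^{-3}$-solution of $\Phi$ from $y_0$, within $M^{-3}$ of the first block of $Y$. The second block stays in the unit ball, by the choice of $\Lambda$. So $Y$ cannot leave the working region before that solution reaches norm $M$.

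**Step 2: a clock by repeated squaring.** Let $\ell=\lceil\log_2(\omega^3M^2)\rceil=O(\log M)$. For $t\le M$ and $0\le j\le\ell$, the complex numbers

$$h_j^*(t)=(1+\mathrm i\omega t2^{-\ell})^{2^j}$$

satisfy $|h_j^*|\le2$ and $|\dot h_j^*|\le2\omega$. Also $h_\ell^*=e^{\mathrm i\omega t}+O(1/\omega)$. Introduce a real variable $\vartheta$ and complex variables $h_1,\dots,h_\ell$, with

$$\dot\vartheta=\omega2^{-\ell},\qquad h_0=1+\mathrm i\vartheta,\qquad\dot h_j=6^\ell\omega^2(h_{j-1}^2-h_j),$$

started at $\vartheta=0$ and $h_j=1$. Allow errors of size $\delta_1=6^{-\ell}/(\omega M)$ in the equations and initial values.

The errors $E_j=\sup|h_j-h_j^*|$ satisfy $E_0=O(6^{-\ell}/\omega)$. Variation of constants gives $E_j\le5E_{j-1}+O(6^{-\ell}/\omega)$ whenever $E_{j-1}\le1$. Hence every $E_j$ is $O(1/\omega)$. The equation

$$\dot Y=\sqrt\omega\,(\operatorname{Re}h_\ell\;G_1+\operatorname{Im}h_\ell\;G_2)+G_0,$$

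again with error $\delta_1$, therefore implies (4).

**Step 3: a single potential.** Call the blocks $B_0=\vartheta$, $B_j=h_j$ for $1\le j\le\ell$, and $B_{\ell+1}=Y$. Each equation has the form $\dot B_j=\nabla_{B_j}U_j$. Here $U_j$ is a polynomial of degree at most $k+4$ in $B_{j-1}$ and $B_j$, with coefficients $M^{O(1)}$. For instance, $U_j=-\frac126^\ell\omega^2|h_j-h_{j-1}^2|^2$ for $1\le j\le\ell$.

Use the coordinates $\xi^{(j)}=\sigma^{j+1}B_j$, and set $U=\sum_j\sigma^{2j+2}U_j$. The equation $\dot\xi=\nabla_\xi U$ reads

$$\dot B_j=\nabla_{B_j}U_j+\sigma^2\nabla_{B_j}U_{j+1},\qquad U_{\ell+2}=0.$$

Take $1/\sigma$ to be a large fixed power of $M$, and put $\delta=\sigma^{\ell+3}$ and $\mu_0=\sigma^{\ell+2}$. While all blocks have norm at most $3M$, a $\delta$-solution satisfies the equations of Step 2 with error at most $\delta_1$, and $\|\xi\|\le1$. Steps 1 and 2 prevent an exit from this region during the stated period.

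List the coordinates belonging to $y$ first. All size bounds follow from $\sigma^{-O(\ell)}=\exp(O(\log^2M))$. □

### C.4 Proof of Lemma 4.3

Take the points of Lemma A.1 in $E=\operatorname{span}\{f_1,\dots,f_{D'}\}$. There are $O(\sqrt\beta)$ of them. Repeat them equally often to obtain $\alpha_1,\dots,\alpha_J$ with $16\beta\le J\le17\beta$. We may assume $U(0)=0$.

**Step 1: the anchors stay in place.** Distinct posts and anchors have inner product at most $1/4+o(1)$. They come first in the prompt, so they feel only one another. While their displacements are at most $0.001$, their quantities $\Pi_i$ are at most $Ne^{-0.74\beta}$. By (1), their speeds are at most $2e^{-0.69\beta}$. Integration proves (a).

**Step 2: the worker's potential.** Put $\lambda=\beta/2$ and use the chart

$$x=\sqrt{1-\|\eta\|^2/\lambda}\;o+\eta/\sqrt\lambda,\qquad\eta=\zeta+\zeta^\perp\in o^\perp,$$

where $\zeta\in E$ and $\zeta^\perp\perp E$. Substitution of (2) gives

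$$Z(x):=\sum_{j,\pm}e^{\beta(\langle x,A_j^\pm\rangle-1)}=2Je^{-\beta/2}\,\Psi(\eta),$$

$$\Psi(\eta)=\frac1J\sum_jm_j\exp\Big\{(\lambda+\log m_j)\big(\sqrt{1-\|\eta\|^2/\lambda}-1\big)+\langle\alpha_j,\zeta\rangle\Big\}\cosh\big(\sqrt{2\beta}\,s_j\langle\zeta^\perp,n_j\rangle\big).$$

The function $\Psi$ is even in $\zeta^\perp$. On $\|\eta\|\le1/\beta$, its derivatives through order $k+1$ have norm at most $\beta^C$.

**Step 3: choosing the masses.** We claim that the masses can be chosen so that the Taylor polynomial of $\Psi|_E$ of degree $k$ is

$$1+\rho^{k+1/2}U(\zeta/\rho).\tag{5}$$

On $E$, the exponent in $\Psi$ equals $\langle\alpha_j,\zeta\rangle-\|\zeta\|^2/2$ plus a remainder. The partial derivatives of this remainder at zero through order $k$ are $O(1/\beta)$, as are their derivatives in $m_j\in[1/2,2]$. Thus, for $|\nu|\le k$,

$$\partial^\nu\Psi(0)=\frac1J\sum_jm_j\mathrm{He}_\nu(\alpha_j)+R_\nu(m).$$

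Both $R_\nu$ and its Lipschitz constant in the maximum norm are $O(1/\beta)$.

Set $m_j=1+\sum_{|\nu|\le k}c_\nu\mathrm{He}_\nu(\alpha_j)/\nu!$. By Lemma A.1 and orthogonality, (5) is equivalent to

$$c_\nu=\rho^{k+1/2-|\nu|}\,\partial^\nu U(0)-R_\nu(m(c)),\qquad|\nu|\le k.\tag{6}$$

The first term is $O(\rho^{1/2}e^{\sqrt\beta})=o(1/\beta)$. There are $O(\beta^{1/4})$ multi-indices, and each $\mathrm{He}_\nu(\alpha_j)$ is bounded. On the cube $\|c\|_\infty\le\beta^{-1/2}$, we therefore have $m_j=1+O(\beta^{-1/4})$. The right side of (6) maps this cube into itself with Lipschitz constant $O(\beta^{-3/4})$. Its fixed point proves the claim.

For these masses, the Hessian of $\Psi$ in $\zeta^\perp$ at zero is

$$-\frac1J\sum_jm_j\Big(1+\frac{\log m_j}{\lambda}\Big)I+\frac{2\beta}{J}\sum_jm_js_j^2\,n_jn_j^\top\ \preceq\ -\frac12I.\tag{7}$$

This is where $J\ge16\beta$ is used.

**Step 4: the worker's motion.** Start the worker at $\eta=\rho\xi_0$, and work while $\|\eta\|\le3\rho$. The prescribed anchors contribute $p_{WW}\beta^{-1}$ times the spherical gradient of $Z$ to the sum in (1).

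There are four errors to include. We have $1-p_{WW}=O(Je^{-\beta/2})$. The displacement of the anchors changes their contribution by $O(\beta Je^{-0.65\beta})$. The posts contribute $O(e^{-0.99\beta})$. The right side of (1) is $O(e^{-0.69\beta})$. In our chart, this gives

$$\dot\eta=a_WJe^{-\beta/2}\Big[(I-\eta\eta^\top/\lambda)\nabla\Psi(\eta)+O(e^{-0.14\beta})\Big].\tag{8}$$

By evenness, $\nabla_{\zeta^\perp}\Psi$ vanishes on $E$. Together with (7) and the derivative bounds, this shows that

$$\big\langle\zeta^\perp,(I-\eta\eta^\top/\lambda)\nabla\Psi\big\rangle\le-\tfrac14\|\zeta^\perp\|^2.$$

Hence $\|\zeta^\perp\|=O(e^{-0.14\beta})$ throughout. This is smaller than $\rho^k=e^{-0.01\beta}$. In particular, $\|\eta\|<3\rho$ and $\|x_W-o\|\le\rho$ as long as $\|\zeta\|\le2\rho$.

By (5) and Taylor's theorem, the $E$-component of the bracket in (8) is

$$\rho^{k-1/2}\nabla U(\zeta/\rho)+O(\beta^C\rho^k).$$

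Now $\xi=\zeta/\rho$. With $t_*=e^{\beta/2}/(J\rho^{k-3/2})$, we obtain $d\xi/d\tau=\nabla U(\xi)+O(\beta^C\rho^{1/2})$. This error and the initial error are both below $e^{-\sqrt\beta}$, and $t_*$ lies in the stated range. □

### C.5 Proof of Theorem 4.1

Apply Lemma 4.2, and then Lemma 4.3 with degree $k+4$. The latter applies because $2D+O(\log M)=O(\beta^c)$ and $\log^2M=o(\sqrt\beta)$. The second bound also gives $e^{-\sqrt\beta}\le\delta$.

The interval $\tau\le M$ has real duration at most $2\kappa Mt_*\le e^{0.53\beta}$. Lemma 4.2 keeps $\|\xi\|\le1$, so Lemma 4.3(b) remains in force. Put $\mu=\rho\mu_0/\sqrt{\beta/2}\ge e^{-0.01\beta}$. The conclusion now holds, with error $M^{-3}$, for every approximate trajectory starting within $2e^{-\beta}$ of the prompt. Lemma 3.2(a) transfers it to the three models. In (D), the additional error is $O(e^{-0.99\beta}/\mu)$.

The prompt has $2J+3<35\beta$ tokens. Its entries come from explicit formulas and from the contraction (6). Polynomially many iterations, at polynomial precision, give the required accuracy. □

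### C.6 Proof of Lemma 5.2

One step of a polynomial-space machine is computed by a NAND circuit $\mathcal N:\{0,1\}^m\to\{0,1\}^m$ of polynomial size. Let $S_0$ be the initial configuration and $S_{j+1}=\mathcal N(S_j)$. Make halting configurations fixed points whose first bit is the answer. One of them is reached within $2^m$ steps.

By the Weierstrass theorem, fix a rational polynomial $\varphi:[-1,2]\to[0,1]$ that is within $0.01$ of $0$ on $[-\frac14,\frac14]$, and within $0.01$ of $1$ on $[\frac34,\frac54]$. Fix also $G(s)=K((1+s)/2)^p$, with absolute integer constants $K,p$, such that

$$\int_1^\pi G(\sin t)\,dt\ge10,\qquad\int_\pi^{2\pi}G(\sin t)\,dt\le0.001.$$

This is possible because the ratio of the two integrals tends to infinity with $p$.

The variables are a clock $(c,s)$, registers $a,a'\in\mathbb R^m$, and one variable $g_l$ for each gate. Let $D$ be their total number. Write $i_l,i_l'$ for the two inputs of gate $l$, which are coordinates of $a$ or earlier gate variables. Write $g_{\rm out}$ for the output gates. The equations are

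$$\dot c=-s,\qquad\dot s=c,\qquad\dot g_l=10D\big(\varphi(1-i_li_l')-g_l\big),$$

$$\dot a'=G(s)(g_{\rm out}-a'),\qquad\dot a=G(-s)(a'-a).$$

Start from $c=1$ and $a=S_0$, with all other variables zero.

Along an $M^{-3}$-solution, the clock stays within $O(M^{-2})$ of $(\cos t,\sin t)$. We may replace it by the exact clock at the cost of errors $O(M^{-2})$. Every other variable relaxes, at a nonnegative rate, toward a number in $[0,1]$ or toward another such variable. Their largest distance from $[0,1]$ is therefore $O(1/M)$ up to time $M$.

Suppose that $a$ is within $0.05$ of $S_j$ at time $2\pi j$, in the maximum norm. During the next half-period, $a$ moves by at most $0.01$. Once the inputs of a gate stay within $0.1$ of their Boolean values, its target is within $0.01$ of the correct value. After a further time $1/D$, the gate is within $0.02$. All gates have thus settled after one unit of time. At the end of the half-period, $a'$ is within $0.03$ of $S_{j+1}$.

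During the second half-period, $a'$ moves by at most $0.01$. So $a$ ends within $0.05$ of $S_{j+1}$, which completes the induction. If $S_{j+1}=S_j$, then $a$ stays within $0.1$ of $S_j$ for the whole period. Take $y_1=a_1-1/2$, and note that $2\pi2^m\le M^{1/4}$. □

### C.7 Proof of Lemma 5.3

**Step 1: the reader's equation.** Define

$$H(r)=\beta^{-1}\log\sum_\pm e^{\beta\langle r,b_\pm\rangle},\qquad\bar b=\nabla H=0.6g+0.8\tanh\big(0.8\beta\langle r,f_1\rangle\big)f_1.$$

Put $Q=p_{NN}e^{\beta(H-1)}$ and $\chi=p_{NW}/Q$. Use the clock $s=\int_0^ta_NQ$, and denote its derivatives by primes. Initially $Q=(2+o(1))/T_*$.

Stop when $s=2\beta$ or when $r$ is at distance $\theta$ from $b_+$ or $b_-$. We claim that until then:

1. $H$ is never more than $1/(2\beta)$ below an earlier value;
2. $\langle r,o\rangle\le0.405$ and $\langle r,A_j^\pm\rangle\le0.21$;
3. $\tau\le M$.

While these statements hold, Lemma 4.3 controls all predecessors. We then have $p_{NN}=1-o(1)$ and

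$$e^{-0.52\beta}\le T_*^{-1}\le Q\le2e^{-\theta^2\beta/2},\qquad\chi\le e^{-0.07\beta},\qquad\Pi_N\le C(Q+\beta e^{-\beta/2}).$$

In particular, $\Pi_N\le e^{-\theta^2\beta/4}$. Divide (1) by $a_NQ$. The anchors contribute $O(Ne^{-0.26\beta})$, and the displacement of the posts contributes $O(\beta e^{-0.15\beta})$. Hence

$$r'=P_r(\bar b+\chi x_W)+O(e^{-0.14\beta}+\beta^2Q).\tag{9}$$

It follows that $H'\ge-e^{-\theta^2\beta/4}$, which improves statement 1 on $s\le2\beta$. A distribution on two points has entropy at most $\log2$, so $\langle r,\bar b\rangle\ge H-\beta^{-1}\log2\ge0.4$. If $A$ is $o$ or an anchor, then $\langle\bar b,A\rangle=o(1)$. Thus $\langle r,A\rangle'<0$ whenever $\langle r,A\rangle\ge0.1$, which improves statement 2. Finally, $t\le4\kappa\beta T_*$, so $\tau\le8\kappa^2\beta M^{1/2}<M$. Continuity proves the claim.

**Step 2: amplification of the answer.** Put $\phi=\varsigma\langle r,f_1\rangle$. While $|\phi|\le1/4$, we have $\langle r,b_\pm\rangle\le0.8$ and $Q\le2e^{-0.2\beta}$. Equation (9) becomes

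$$\phi'=L(s)\phi+\psi(s)+O(e^{-0.14\beta}),\tag{10}$$

where

$$\psi=\varsigma\chi\langle x_W,f_1\rangle,\qquad L=\frac{0.8\tanh(0.8\beta\phi)}{\phi}-\langle r,\bar b+\chi x_W\rangle\in[1,\beta].$$

The quotient is extended continuously at $\phi=0$.

For $s\le1/\beta$, the reader is within $O(1/\beta)$ of $r_0$. So $Q\asymp1/T_*$ and $\chi\asymp T_*e^{-0.6\beta}$ on this interval. The worker reaches $\tau=M^{1/4}$ by real time $2\kappa M^{1/4}t_*$, and hence by $s=O(M^{-1/4})\le\beta^{-2}$.

Set $\psi_0=\mu T_*e^{-0.6\beta}\ge e^{-0.11\beta}$. By Lemma 5.2 and the estimate for approximate trajectories in Appendix C.5,

$$|\psi|\le C\psi_0\ \text{ on }[0,\beta^{-2}],\qquad\psi\ge\psi_0/C\ \text{ on }[\beta^{-2},\beta^{-1}],\qquad\psi\ge0\ \text{ afterwards}.$$

Variation of constants in (10) gives, for $s\ge1/\beta$,

$$e^{-\int_0^sL}\,\phi(s)\ \ge\ \frac{\psi_0}{C\beta}-\frac{C\psi_0}{\beta^2}-Ce^{-0.14\beta}\ \ge\ e^{-0.12\beta}.$$

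Thus $\phi$ leaves $[-1/4,1/4]$ through its upper endpoint before $s=\beta$.

**Step 3: arrival.** By (10), $\phi'>0$ at $\phi=1/4$, so $\phi$ stays at least $1/4$. Then $\bar b=b_\varsigma+O(e^{-0.4\beta})$. The quantity $u=\langle r,b_\varsigma\rangle\ge0.4$ satisfies $u'=1-u^2+o(1)$. It reaches $1-\theta^2/2$ after a bounded further increase in $s$, and hence before $s=2\beta$.

Throughout, $\phi\ge-1/4$, so $\langle r,b_{-\varsigma}\rangle\le0.8$. Statement 2 and Lemma 4.3 give the remaining bounds on inner products. □

### C.8 Proof of Theorem 5.1

Output a rational approximation, accurate to $e^{-2\beta}$, of the prompt consisting of the posts, the anchors, the worker and the reader (3). It has $2J+4\le35\beta$ tokens. Since $\beta$ is polynomial in the length of the word, the algorithm runs in polynomial time. Every permitted input is within $e^{-\beta}$ of the exact prompt, so its directions are within $2e^{-\beta}$. Lemmas 3.2(a) and 5.3 prove part (a).

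For part (b), let $\mathcal C_+$ be the convex cone generated by the closed balls of radius $3\theta$ about $\mathbf e$, $o$, $b_+$ and the anchors. Let $\mathcal C_-$ be generated by the corresponding balls about $-\mathbf e$ and $b_-$.

Since $\mathbf e=(o+f_1)/\sqrt2$, every generator $v$ of $\mathcal C_\pm$ has $\pm\langle v,\mathbf e\rangle\ge0.34$ and $\|v\|\le1.003$. A unit vector of either cone is therefore a nonnegative combination of generators whose coefficients have sum in $[1/1.003,\,3]$. In particular, its leading coordinate has the right sign and absolute value at least $0.3$.

Centres from different cones have inner product at most $o(1)$. So generators from different cones have inner product at most $7\theta$, and unit vectors have inner product at most $63\theta<0.1$. The cones satisfy the hypotheses of Lemma 3.3.

By (1) and Lemma 5.3, all speeds are exponentially small in $\beta$ up to time $t_{\rm hit}$. The reader has moved a constant distance, so $t_{\rm hit}>\beta^2$. Throughout $[t_{\rm hit}-\beta^2,t_{\rm hit}]$, the reader is within $2\theta$ of $b_\varsigma$, and every other token is within $2\theta$ of its centre. Lemma 3.2(a) gives the same bounds for the directions in (D).

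During this interval, token 2 lies in $\mathcal C_-$, the reader lies in $\mathcal C_\varsigma$, and all other tokens lie in $\mathcal C_+$. Lemma 3.3 gives the stated limits, and in particular $x_N\to\varsigma\,\mathbf e$. □
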